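# Finitely Many Arcs in Optimal Endo-Atmospheric Flight Above a Speed Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the structure of optimal controls for a lifting vehicle with bounded angle of attack. The vehicle flies in three dimensions over a non-rotating spherical planet, with analytic data, a prescribed thrust program and no state constraints. Above an explicit speed threshold, which is zero without thrust, every Pontryagin extremal is a finite concatenation of arcs that are analytic in their interiors. The Fuller phenomenon is thus excluded, with no genericity or normality assumption. Extremals can branch only on an explicit set, and the number of visits to this set is bounded uniformly over compact flight envelopes. For nondegenerate costs, optimal relaxed controls differ from ordinary ones only on a bounded number of maximum-drag phases. For sufficiently maneuverable vehicles, these phases prevent the existence of an optimal control for an open set of costs with short fixed horizon. They are never optimal in unpowered flight with free final time and a nondegenerate time-independent cost. In that case, shooting is well posed for almost every maximum-speed interception mission.

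## I. Introduction

### A. Indirect Methods for Atmospheric Guidance

Indirect methods compute an optimal trajectory by integrating the Hamiltonian system of the Pontryagin Maximum Principle (PMP) and adjusting finitely many unknowns. Bonalli, Hérissé and Trélat [1] built such a method for launch vehicles whose body axis must stay in a cone around the velocity. They remove this mixed constraint by means of two charts, express the control through the adjoint vector, and initialize the shooting by homotopy. They also give formulas for *nonregular* controls, along which the adjoint variables of the velocity direction vanish. Such controls never appeared in their Monte Carlo tests.

Any method of this kind relies on three facts that formulas for individual arcs do not provide. An optimal control must exist, it must have finitely many arcs, and these arcs must be determined by finitely many shooting unknowns.

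### B. Structural Issues: Relaxation and Accumulation of Switchings

Induced drag makes the set of admissible accelerations nonconvex. By rolling infinitely fast at maximal angle of attack, a vehicle obtains maximal drag with any smaller lift. Such relaxed arcs are classical in flight mechanics, where they are called chattering arcs [2]–[4]. We call them *rolling arcs*, to distinguish them from the Fuller phenomenon, which is an accumulation of switchings [5]. The latter does occur when attitude dynamics is included, and it defeats shooting [6].

The closest global structure theorem that we know is Sussmann's description of shortest paths of bounded curvature in $\mathbb R^3$ [7]. There the speed and the turning bound are constant and gravity is absent. Structure results are also available for rockets without lift [8], [9], and local syntheses are known for re-entry [10]. For affine systems with control in a ball, the least degenerate switchings are analyzed in [11], [12]; in our setting they correspond to simple zeros of the switching vector. The theorem of [13] concerns generic systems and allows iterated accumulations. As for exactness of the relaxation, it is obtained in [14] after a regularization, and [15] gives conditional tightness results for the pointwise Hamiltonian problem.

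### C. Statement of Contributions

We treat a class of analytic vehicle models that contains the model of [1].

1) *Finite structure.* Under a nondegeneracy condition implied by the speed bound of [1], all extremals have finitely many arcs. This includes abnormal extremals, nonregular controls that touch the bound to any order, and vertical flight. Extremals branch only on an explicit set, which they visit a bounded number of times in a compact flight envelope (Theorem 1). For nondegenerate costs, the number of optimal rolling phases is bounded likewise (Theorem 2).

2) *Nonregular controls are not exceptional.* Suppose that the available lateral acceleration exceeds twice the normal component of gravity. Then, for an open set of costs with short fixed horizon, every relaxed minimizer rolls and no ordinary optimal control exists (Theorem 3).

3) *Well-posed shooting for gliders.* In unpowered flight with free final time and a nondegenerate time-independent cost, the relaxation is exact. For almost every maximum-speed interception mission, all extremals are regular, normal and nondegenerate. In a compact flight envelope, a finite offline library then initializes Newton's method for the global optimum, outside a set of missions of arbitrarily small measure (Theorem 4).

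We use the classical energy variable and vector first integral of atmospheric flight [2], and Kelley's condition [17], [18]. Bounding switchings through the Noetherian property follows Sussmann [16]. The new ingredients are the estimates at multiple zeros of the switching vector and a Rolle argument that tolerates the errors produced between these zeros.

### D. Structure of the Paper

Section II describes the model. Section III states the structure theorems, Section IV applies them to gliding flight, and Section V lists the remaining questions. The proofs are in the Appendix.

## II. Optimal Guidance Problem

### A. Model Dynamics

Let $r\in\mathbb R^3\setminus\{0\}$ be the position, $\varrho=|r|$ and $k=r/\varrho$. Write the velocity as $Ve$, with $V>0$ and $e\in S^2$, and let $\Pi$ be the orthogonal projection onto $e^\perp$. The gravitational potential is $\Phi(\varrho)$, and $g=\Phi'$. We use the state $x=(r,E,e)$, where $E=V^2/2+\Phi$. Derivatives in $r$ or $\varrho$ are always taken at fixed $E$. The dynamics is

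$$
\dot r=Ve,\qquad \dot E=P(t,\varrho,E,|w|^2),\qquad \dot e=\omega(t,\varrho,E)\,w-\frac gV\Pi k, \tag{1}
$$

with the mixed constraint $w\perp e$, $|w|\le1$.

The functions $\Phi$, $\omega>0$ and $P(t,\varrho,E,\sigma)$ are real analytic. We allow finitely many *break times*, such as burnout, provided the data extend analytically across the ends of each interval between them. We require the Hessian of $w\mapsto P(t,\varrho,E,|w|^2)$ to be negative definite on the closed disc. In particular $P_\sigma<0$.

The vehicle of [1] belongs to this class. Let $s=\sin\alpha_{\max}$, where $\alpha_{\max}$ is the maximal angle of attack, and let $sw$ be the component of the body axis normal to $e$. With $a(t)$ the thrust acceleration,

$$
\omega=s\Big(\frac aV+c_mV\Big),\qquad P=aV\sqrt{1-s^2\sigma}-(d+\eta c_ms^2\sigma)V^3. \tag{2}
$$

Here $\eta>0$ is constant. The drag and lift coefficients $d$ and $c_m$ are proportional to $e^{-\varrho/h_r}$ divided by the mass.

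### B. General Optimal Guidance Problem

Given $x(0)=x_0$, we minimize a $C^1$ cost $\mathcal C(T,x(T))$ subject to $x(T)\in M$, where $M$ is a closed submanifold. The final time is fixed or free. An *ordinary* control is a measurable function $w$. A *relaxed* control is a measurable family of probability measures on the disc, against which (1) is averaged [19].

The first assumption ensures that the adjoint vector of a minimizer is nonzero.

**Assumption 1.** At the final point, either the differential of $\mathcal C(T,\cdot)|_M$ is nonzero, or $T$ is free, is not a break time, and $\partial_t\mathcal C\ne0$.

The second concerns a compact set $K$ of pairs $(t,x)$, the flight envelope.

**Assumption 2.** $P_\varrho(t,\varrho,E,1)\neq0$ on $K$, for both one-sided data at break times.

For (2), set $d_1=d+\eta c_ms^2$. Since $V_\varrho=-g/V$,

$$
P_\varrho(t,\varrho,E,1)=\frac{d_1}{h_rV}\Big(V^4+3gh_rV^2-\frac{gh_r\,a\cos\alpha_{\max}}{d_1}\Big).
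$$

Thus Assumption 2 holds above an explicit speed, and at all speeds when $a=0$. It holds wherever the inequality of [1, Assumption 3] does, since that inequality reads $V^4+3gh_rV^2>gh_ra/d$.

## III. Maximum Principle Analysis and Structure of Optimal Controls

### A. Extremal Equations

Let $(p,\kappa,y)$ be dual to $(r,E,e)$, with $y\perp e$. Set

$$
b=p\cdot e,\qquad q=\Pi p,\qquad \ell=\frac gV\,k\cdot e,\qquad \nu=\frac{2gb}V-\kappa P_\varrho .
$$

The Hamiltonian is

$$
H=Vb+\kappa P+\omega\,y\cdot w-\frac gV\,y\cdot k .
$$

As in [1], a local orthonormal frame of $e^\perp$ turns the constraint into a pure control constraint. The derivative of the frame contributes to the adjoint equation a term proportional to $y\times w$, which vanishes at every maximizer of $H$. Writing $D=\Pi\frac d{dt}$, we obtain

$$
\dot p=\Big(\nu-\frac{gb}V+O(|y|)\Big)k+\frac g{V\varrho}\,y,\qquad
\dot\kappa=-\frac bV-\kappa P_E+O(|y|), \tag{3}
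$$

$$
Dy=-Vq-\ell y,\qquad
Dq=-b\omega w+\big(\nu+O(|y|)\big)\Pi k+\frac g{V\varrho}\,y . \tag{4}
$$

The last equation follows from $Dq=\Pi\dot p-b\dot e$. The $O(|y|)$ terms are scalars that are linear in $y$ and analytic in $(t,x,w)$.

An *extremal* is a curve $\lambda=(t,x,p,\kappa,y)$ with nonzero covector that satisfies these equations and (1), averaged against measures carried by the maximizers of $H$. From now on $w$ denotes the barycenter of the measure. Direct differentiation shows that

$$
L=r\times p+e\times y \tag{5}
$$

is constant along extremals.

### B. Regular and Nonregular Controls

We call a point *nonregular* if $y=0$ and $\kappa\le0$. At all other points the maximizer is unique and locally Lipschitz, and it is homogeneous of degree zero in $(y,\kappa)$. To describe it, put

$$
G=\omega|y|+2\kappa P_\sigma(t,\varrho,E,1).
$$

If $G\ge0$, then $w=y/|y|$. If $G\le0$, then $\kappa>0$ and $w$ is the analytic solution of $2\kappa P_\sigma w+\omega y=0$.

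At a time where $y=0$ and $\kappa=0$, the derivative of $(y,\kappa)$ is $(-Vq,-b/V)\ne0$, so such times are isolated. Wherever $\kappa<0$, the measure is carried by the unit circle, and $P$ and $\nu$ are evaluated at $\sigma=1$.

On an interval of nonregular times, (4) gives

$$
q=0,\qquad b\,\omega\,w=\nu\,\Pi k. \tag{6}
$$

If $b\ne0$, then $e=\pm p/|p|$. Hence $z=(t,r,E,p,\kappa)$ solves an analytic equation

$$
\dot z=F(z), \tag{7}
$$

obtained by setting $e=\pm p/|p|$, $y=0$ and $\sigma=1$ in (1) and (3). Its solutions keep $r$ and $p$ in a fixed plane through the center of the planet.

An *arc* is an open time interval on which $\lambda$ and $w$ are analytic, and which is of one of three types:

- *free*: the control is ordinary and $|w|<1$;
- *saturated*: the control is ordinary and $|w|=1$;
- *rolling*: the measure is carried by the circle, $|w|<1$, and (6) holds with $y=0$, $\kappa<0$, $b\ne0$.

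A *rolling phase* is a connected component of the closure of the union of the rolling arcs. The *branching set* is

$$
\mathcal B=\big\{\,y=q=0,\quad \kappa\le0,\quad |\nu|\,|\Pi k|\le b\,\omega\,\big\}.
$$

At a break time, either of the one-sided data may be used in this definition.

### C. Finite Structure

**Theorem 1.** *Let $K$ satisfy Assumption 2. There is an integer $N_K$ such that every extremal on a compact time interval, with $(t,x(t))\in K$, has the following properties.*

1. *Apart from finitely many times, it consists of finitely many free, saturated and rolling arcs.*
2. *The set of times at which it lies in $\mathcal B$ has at most $N_K$ connected components.*
3. *If another extremal meets it at a point outside $\mathcal B$, the two coincide near that time.*

The proof is in Appendices A and B. The idea is that, near a multiple zero of $y$, system (4) resembles the motion of a particle in a tilted conical potential. The potential is repulsive if $b>0$ and attractive if $b<0$. A virial identity controls the first case and an energy controls the second. The integral (5) controls the passage between them in vertical flight.

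For items 1 and 3, Assumption 2 is used only at times where $p=y=0$. These two items therefore hold without it whenever $L\ne0$.

Items 2 and 3 bound the number of unknowns needed by multiple shooting. An extremal is determined by the endpoints of its visits to $\mathcal B$ and by one of its values in each of the resulting time intervals.

**Theorem 2.** *Consider a minimizer, among either ordinary or relaxed controls, that satisfies Assumption 1 and stays in a set $K$ satisfying Assumption 2. Then it has finitely many arcs. If it is a relaxed minimizer, it has an extremal lift whose rolling arcs all lie in $\mathcal B$, and its number of rolling phases is bounded in terms of the vehicle and $K$ alone.*

The proof is in Appendix C. The next result, proved in Appendix D, shows that rolling arcs cannot be removed from the list, even generically.

**Theorem 3.** *Suppose that $V\omega>2|g|\,|\Pi k|$ at $(0,x_0)$. For every small fixed $T>0$, there are $r_1\in\mathbb R^3$ and $c_0>0$ with the following property. Let the final state be free, and let the cost be within $T^3$ of*

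$$
|r-r_1|^2+c_0V^2
$$

*in the $C^1$ norm on a fixed neighborhood of $x_0$. Then every relaxed minimizer rolls on $(T/3,2T/3)$, and no ordinary optimal control exists.*

For the missile and the initial state tested in [1], $V\omega$ exceeds $100\ \mathrm{m\,s^{-2}}$, so the hypothesis holds.

## IV. Application: Gliding Flight and Interception

We call (1) a *glider* if $\omega$ and $P$ do not depend on $t$ and $P<0$. The vehicle (2) after burnout is an example. In this section the final time is free and the cost does not depend on time. The maximized Hamiltonian then vanishes along the lifts of minimizers.

The maximized Hamiltonian decreases strictly from $+\infty$ to $-\infty$ as a function of $\kappa$. Up to scaling, covectors with $H=0$ are therefore parametrized by $\xi=(p,y)\in S^4$.

An *interception mission* $\mathfrak m=(x_0,r_1,e_1)$ consists of maximizing $V(T)$ subject to $r(T)=r_1$ and $e(T)=e_1$. This is the unpowered version of the problem in the batch tests of [1]. Missions form a manifold of dimension 11, which we equip with its natural volume.

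**Theorem 4.** *For a glider with free final time, the following hold. Assumption 2 is not needed.*

1. *If the cost is independent of time and its restriction to $M$ has no critical point, every relaxed minimizer is ordinary. In particular, an ordinary optimal control exists whenever some relaxed minimizing sequence stays in a compact set of states.*
2. *Each $(x_0,\xi)$ generates exactly one maximal extremal with $H=0$. The shooting map $\mathcal S(x_0,\xi,T)=(x_0,r(T),e(T))$ is continuous on an open domain. Every optimal trajectory of a mission $\mathfrak m$ comes from a solution of $\mathcal S=\mathfrak m$.*
3. *For almost every mission, every solution of $\mathcal S=\mathfrak m$ has no nonregular time and satisfies $\kappa(T)\ne0$ (normality). Moreover, $\mathcal S$ is a local analytic diffeomorphism there.*
4. *Fix a compact set of states and $\varepsilon>0$. There is a finite library of initial guesses such that, outside a set of missions of volume less than $\varepsilon$, every globally optimal trajectory contained in the compact set is the limit of a quadratically convergent Newton iteration started from the library.*

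The proof is in Appendix E. Its starting point is that $\mathcal B$ does not meet $\{H=0\}$. Item 4 justifies, for gliders, a version of the offline initialization suggested at the end of [1].

## V. Conclusions and Perspectives

Above the speed threshold, switchings do not accumulate in the three-dimensional model of [1]. For nondegenerate costs and within a compact flight envelope, the only obstruction to the existence of an optimal control is a bounded number of explicit rolling phases. This obstruction is present for open sets of fixed-time problems. It is absent for gliders with free final time and a time-independent cost.

Several questions remain. Our uniform bound counts visits to $\mathcal B$; for the total number of arcs we prove finiteness only. We do not treat points where $p$, $y$ and $P_\varrho$ vanish together. We give no estimate for the size of the library in Theorem 4, and we do not prove that the particular homotopy of [1] converges.

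## References

[1] R. Bonalli, B. Hérissé, E. Trélat, "Optimal control of endo-atmospheric launch vehicle systems: geometric and computational issues," *IEEE Trans. Automat. Control* 65, 2020; arXiv:1710.11501.

[2] N. X. Vinh, *Optimal Trajectories in Atmospheric Flight*, Elsevier, 1981.

[3] P. Contensou, "Étude théorique des trajectoires optimales dans un champ de gravitation," *Astronautica Acta* 8, 1962.

[4] C. Marchal, "Chattering arcs and chattering controls," *J. Optim. Theory Appl.* 11, 1973.

[5] M. I. Zelikin, V. F. Borisov, *Theory of Chattering Control*, Birkhäuser, 1994.

[6] J. Zhu, E. Trélat, M. Cerf, "Planar tilting maneuver of a spacecraft: singular arcs in the minimum time problem and chattering," arXiv:1504.06219.

[7] H. J. Sussmann, "Shortest 3-dimensional paths with a prescribed curvature bound," *Proc. 34th IEEE CDC*, 1995.

[8] F. Bonnans, P. Martinon, E. Trélat, "Singular arcs in the generalized Goddard's problem," *J. Optim. Theory Appl.* 139, 2008.

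[9] C. Leparoux, B. Hérissé, F. Jean, "Structure of optimal control for planetary landing with control and state constraints," arXiv:2204.06794.

[10] B. Bonnard, L. Faubourg, G. Launay, E. Trélat, "Optimal control with state constraints and the space shuttle re-entry problem," *J. Dyn. Control Syst.* 9, 2003.

[11] A. A. Agrachev, C. Biolo, "Switching in time-optimal problem with control in a ball," arXiv:1610.06755.

[12] J.-B. Caillau, J. Féjoz, M. Orieux, R. Roussarie, "On singularities of minimum time control-affine systems," *SIAM J. Control Optim.* 60, 2022.

[13] F. Boarotto, Y. Chitour, M. Sigalotti, "Fuller singularities for generic control-affine systems with an even number of controls," arXiv:1909.01061.

[14] X. Liu, Z. Shen, P. Lu, "Exact convex relaxation for optimal flight of aerodynamically controlled missiles," *IEEE Trans. Aerosp. Electron. Syst.* 52, 2016.

[15] W. Li, L. Li, Z. Xu, S. Gong, "Condensed PIPG sequential convex optimization for reusable-rocket powered landing with strong aerodynamics," arXiv:2608.15582.

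[16] H. J. Sussmann, "A bang-bang theorem with bounds on the number of switchings," *SIAM J. Control Optim.* 17, 1979.

[17] H. J. Kelley, R. E. Kopp, H. G. Moyer, "Singular extremals," in *Topics in Optimization*, Academic Press, 1967.

[18] A. J. Krener, "The high order maximal principle and its application to singular extremals," *SIAM J. Control Optim.* 15, 1977.

[19] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, 1972.

[20] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.

[21] H. Halkin, "Implicit functions and optimization problems without continuous differentiability of the data," *SIAM J. Control* 12, 1974.

## Appendix

Throughout, $c$ and $C$ denote positive constants that may change from line to line. Differential relations hold almost everywhere.

### A. Local Structure of Extremals

We prove items 1 and 3 of Theorem 1. Translate time so that the extremal passes through a point $\lambda_0$ at $t=0$. By compactness, it suffices to show that $(0,\delta)$ is a single arc for small $\delta$, and that this arc is determined by $\lambda_0$ when $\lambda_0\notin\mathcal B$.

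The same proofs apply to the left of $0$. Indeed, reversing time and changing the sign of $q$ preserves (4) up to the sign of $\ell$, which is never used.

#### 1) Regular points and simple zeros

**Lemma 1.** *Suppose that $\lambda_0$ is regular, or that $q(0)\ne0$, or that $\kappa>0$ for small $t>0$. Then the extremal is unique for small $t\geq 0$, and it starts with a free or saturated arc.*

*Proof.* Work in a local frame and let $\vec H(\lambda,w)$ be the Hamiltonian field. Let $\pi$ be the empty tuple if $\lambda_0$ is regular. Otherwise let $\pi=y$ if $\kappa(0)<0$, and $\pi=(y,\kappa)$ if $\kappa(0)=0$. By (3) and (4),

$$
\dot\pi=A(\lambda)+B(\lambda,w)\pi,
$$

where $A=-Vq$ or $A=(-Vq,-b/V)$, and $B$ is analytic. Thus $Y=\pi/t$ tends to $A(\lambda_0)$.

By the hypothesis and by homogeneity, the extremal is regular for small $t>0$, and $w=W(\lambda,Y)$ with $W$ Lipschitz near $(\lambda_0,A(\lambda_0))$. The pair $Z=(\lambda,Y)$ satisfies

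$$
\lambda(t)=\lambda_0+t\int_0^1\vec H(\lambda,W(Z))\,d\theta,\qquad
Y(t)=\int_0^1\big[A(\lambda)+\theta t\,B(\lambda,W(Z))Y\big]d\theta, \tag{8}
$$

where $Z$ is evaluated at $\theta t$ under the integrals. Use the norm $\sup|\lambda|+\epsilon\sup|Y|$. If $\epsilon$ and then $\delta$ are small, (8) is a contraction of a small ball of continuous functions on $[0,\delta]$. This proves uniqueness.

If $W$ is analytic, the same contraction acts on holomorphic functions on a disc, so $Z$ is analytic. Otherwise $W=W_\pm$ on $\{\pm G\ge0\}$, where $G$ is expressed through $Z$, after division by $t$ when $\pi=(y,\kappa)$. Both $W_\pm$ are analytic, and $W_+-W_-=O(G)$. Let $Z_\pm$ be the corresponding analytic solutions. The contraction estimate gives

$$
|Z_+(t)-Z_-(t)|\le Ct\sup_{[0,t]}|G(Z_+)|.
$$

If $G(Z_+)\ge0$ for small $t>0$, then $Z=Z_+$ by uniqueness. If not, $G(Z_+)\sim-ct^m$ for some $m$. Then $G(Z_-)\sim-ct^m$ as well, and $Z=Z_-$. ∎

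#### 2) Multiple zeros

In all remaining cases, $y(0)=q(0)=0$ and $\kappa<0$ on $(0,\delta]$. Thus $\sigma=1$, $w\cdot y=|y|$ and $\frac d{dt}|y|=w\cdot Dy$.

We show that $y$ vanishes either identically or nowhere on $(0,\delta]$. In the second case we have a saturated arc. In the first case, if $b(0)\ne0$, then (6) and (7) give a rolling or saturated arc after reducing $\delta$.

Choose a unit vector $N$ orthogonal to $r(0)$ and $e(0)$, hence also to $p(0)$. A subscript $N$ denotes the scalar product with $N$. We have $q_N=p_N-be_N$, and (1), (3), (4) give

$$
\begin{gathered}
\dot r_N=Ve_N,\qquad \dot e_N=\omega w_N+O(|r_N|+|e_N|),\qquad \dot p_N=O(|r_N|+|y_N|),\\
\dot y_N=-Vq_N+O(|y_N|+|y||e_N|),\qquad
\dot q_N=-b\omega w_N+O(|r_N|+|e_N|+|y_N|).
\end{gathered} \tag{9}
$$

All five quantities vanish at $t=0$.

**Lemma 2.** *If $|\nu||\Pi k|>b\omega\ge0$ at $t=0$, then $y\neq0$ on $(0,\delta]$ and the extremal is unique.*

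*Proof.* At $t=0$, let $\alpha=|\nu||\Pi k|$, $\beta=b\omega$ and $j_0=\nu\Pi k/\alpha$. Then

$$
\dot q\cdot j_0=\alpha-\beta\,w\cdot j_0+O(t),\qquad \dot y=-V(0)q+O(t^2).
$$

Since $\alpha>\beta$, we get $y\cdot j_0<0$ for small $t>0$. Hence $w\cdot j_0<0$, and the same equations now give

$$
|y|\ge\tfrac12V(0)(\alpha-Ct)t^2.
$$

Let $S=\sup_{(0,\delta]}|w_N|$. By Gronwall's lemma, $r_N,e_N,p_N,y_N=O(tS)$. The last two equations of (9) then yield

$$
|y_N|\le\tfrac12V(0)(\beta+Ct)t^2S.
$$

As $w_N=y_N/|y|$, we obtain $S\le(\beta/\alpha+C\delta)S$, so $S=0$. The motion is therefore planar, with $w=\pm N\times e$ and the sign fixed by $w\cdot j_0<0$. This smooth feedback determines the extremal. ∎

Now suppose that $b(0)\neq0$. Put $n=\operatorname{sign}(b)\,p/|p|$. Since $e-n=O(|q|)$,

$$
\dot z=F(z)+O(|y|+|q|). \tag{10}
$$

Let $\bar z$ solve (7) with $\bar z(0)=z(0)$, whether or not the control (6) is admissible along it. Bars denote quantities evaluated along $\bar z$. Both $\bar r$ and $\bar p$ stay in $N^\perp$. Set

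$$
Q(t)=\int_0^t|q|,\qquad R=|q|+Q,\qquad j=\frac{N\times e}{|N\times e|},\qquad
u=\frac{\bar\nu\;\bar k\cdot(N\times\bar n)}{\bar b\,\bar\omega}.
$$

Gronwall's lemma gives $|y|+|z-\bar z|\le CQ$, and hence $|e-\bar n|\le CR$. The identity $D(\Pi N)=-e_N\dot e$ gives $Dj=O(|e_N|)$. Therefore

$$
Dy=-Vq-\ell y,\qquad Dq=-b\omega(w-uj)+O(R),\qquad Dj=O(R). \tag{11}
$$

A subscript $1$ denotes the scalar product with $j$. In particular,

$$
\dot y_1=-Vq_1+O(|y|),\qquad \dot q_1=b\omega(u-w_1)+O(R). \tag{12}
$$

Choose the sign of $N$ so that $u(0)\ge0$. Since $u$ is analytic, one of the following holds on $[0,\delta]$:

- **(I)** $|u|\le1$;
- **(II)** $u-1=ct^m(1+O(t))$ for some integer $m\ge0$.

**Lemma 3.** *If $b(0)>0$, then $y$ vanishes identically or nowhere on some interval $(0,\delta]$.*

*Proof.* By (11),

$$
\frac d{dt}(y\cdot q)\le-V|q|^2+C|y|\,(f+R),\qquad f=(|u|-1)_+. \tag{13}
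$$

Suppose that $y(\tau)=0$ for a small $\tau>0$. Integrate (13) over $[0,\tau]$, using $|y|\le CQ(\tau)$ and $\int_0^\tau|q|^2\ge Q(\tau)^2/\tau$. The contribution of $R$ is $O(Q(\tau)^2)$ and can be absorbed. This gives

$$
Q(\tau)\le C\tau\int_0^\tau f. \tag{14}
$$

In case (I), it follows that $y\equiv0$ on $[0,\tau]$.

In case (II), $Q(\tau)\le C\tau^{m+2}$. Since $w_1\le1$, (12) gives $q_1(t)\ge ct^{m+1}-C\tau^{m+2}$ on $[0,\tau]$. Then $y_1(\tau)\le-c\tau^{m+2}+C\tau^{m+3}<0$, a contradiction. ∎

**Lemma 4.** *Suppose that $b(0)<0$. In case (I), $y\equiv0$ on $[0,\delta]$. In case (II), $y\ne0$ on $(0,\delta]$ and the motion is planar with $w=j$. In both cases the extremal is unique.*

*Proof.* For a smooth function $\theta(t)$, define

$$
\mathcal E_\theta=\frac{V}{2|b|\omega}|q|^2+|y|-\theta y_1 .
$$

When we differentiate using (11), the terms $Vq\cdot w$ cancel, and

$$
\dot{\mathcal E}_\theta=V(\theta-u)q_1-\ell(|y|-\theta y_1)-\dot\theta y_1+O(R^2). \tag{15}
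$$

A star denotes the supremum over $[0,t]$. If $|\theta|\le1$, then $R\le C\sqrt{\mathcal E_\theta^*}$ and $|y|\le Ct\sqrt{\mathcal E_\theta^*}$.

*Case (I).* Let $\mathcal E=\mathcal E_u$. Then

$$
\dot{\mathcal E}\le|\dot u||y|+C\mathcal E^*,\qquad \mathcal E\ge(1-|u|)|y|.
$$

If $u(0)<1$ or $u\equiv1$, Gronwall's lemma gives $\mathcal E\equiv0$. Otherwise $1-u=ct^m(1+O(t))$ with $m\ge1$, and we have both

$$
\dot{\mathcal E}\le Ct^m\sqrt{\mathcal E^*}+C\mathcal E^*
\qquad\text{and}\qquad
\dot{\mathcal E}\le\Big(\frac mt+C\Big)\mathcal E^* .
$$

The first inequality shows that $S=\sup_{(0,\delta]}\mathcal E^*/t^{2m+2}$ is finite. The second shows that $S\le\frac{m+C\delta}{2m+2}S$. Thus $\mathcal E\equiv0$ again. Hence $y=q=0$ and $z=\bar z$.

*Case (II).* Taking $\theta=1$ in (15) gives $\dot{\mathcal E}_1\le Ct^m\sqrt{\mathcal E_1^*}+C\mathcal E_1^*$. Hence

$$
R\le Ct^{m+1},\qquad |y|\le Ct^{m+2},\qquad 0\le|y|-y_1\le Ct^{2m+2}.
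$$

By (12), $q_1\le-ct^{m+1}$ and $y_1\ge ct^{m+2}$. In particular $y\ne0$.

Next take $\theta=u$. We have $|y|-uy_1=O(t^{2m+2})$. The term $-\dot uy_1$ is nonpositive if $m\ge1$, and is $O(t^2)$ if $m=0$. So (15) gives $\mathcal E_u\le Ct^{2m+3}$, and

$$
\frac d{dt}(y\cdot q)=-V|q|^2+|b|\omega(|y|-uy_1)+O(R|y|)\le-ct^{2m+2}+Ct^{2m+3}.
$$

Thus $y\cdot q<0$, and consequently $\frac d{dt}|y|\ge-C|y|$.

Finally consider the lateral energy

$$
\mathcal L=\frac V{|b|\omega}q_N^2+\frac{y_N^2}{|y|},
$$

which tends to $0$ as $t\to0$. By (9) and $e_N=(p_N-q_N)/b$, the quantities $r_N,p_N,e_N$ are $O(\sqrt{\mathcal L^*})$. In the derivative of $\mathcal L$ the terms $2Vq_Nw_N$ cancel, so

$$
\dot{\mathcal L}\le-w_N^2\frac d{dt}|y|+C\mathcal L^*\le C\mathcal L^*.
$$

Hence $\mathcal L\equiv0$. The motion is planar and $w=j$, which determines it. ∎

#### 3) Vertical flight

If $b(0)=0$, then $p(0)=0$ and $\kappa(0)<0$, so $\nu(0)\ne0$ by Assumption 2. Lemma 2 applies unless $\Pi k=0$. We are left with *vertical points*, where

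$$
p=y=0,\qquad e=\pm k,\qquad \kappa<0,\qquad \nu\ne0 .
$$

Near such a point, $\dot b=\dot p\cdot e+q\cdot\dot e$ is close to $\nu\,k\cdot e\ne0$. Thus $b$ is strictly monotone along extremals.

**Lemma 5.** *Every vertical point has a neighborhood with the following property. Let an extremal stay in it on $[0,\tau]$, with time oriented so that $b$ increases. If $\lambda(0)\in\mathcal B$ and $y(\tau)=0$, then $y\equiv0$ on $[0,\tau]$.*

*Proof.* Time is a component of $\lambda$, so $\tau$ is small if the neighborhood is. Let $e_*$ be the direction of flight at the vertical point. The vector $\dot p$ stays close to a fixed positive multiple of $e_*$, and $p(0)=|p(0)|e(0)$. Hence $p$ stays in a narrow cone around $e_*$, and

$$
\frac d{dt}|p|\ge c,\qquad |p|\ge ct,\qquad |y|\le Ct|p|.
$$

Put $n=p/|p|$ for $t>0$, and $\psi=\varrho\,\omega|p|^2/|\nu|$. Since $|p|$ is small, $\frac d{dt}\sqrt\psi\ge c$, so

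$$
\psi(t)-\psi(0)\ge ct|p(t)|. \tag{16}
$$

The condition $\lambda(0)\in\mathcal B$ gives $|L|\le\psi(0)$. By (5),

$$
\varrho\,|p|\,|k\times n|\le\psi(0)+|y|\le C|p|^2. \tag{17}
$$

By (3), it follows that $|\dot n|\le C(|k\times n|+|y|)/|p|\le C$.

Moreover $n(0+)=e(0)$. This is clear if $p(0)\neq0$. If $p(0)=0$, membership in $\mathcal B$ forces $\Pi k=0$ at $t=0$, so $\dot p(0)$ is a positive multiple of $e(0)$. Therefore $|e-n|\le Ct$, and

$$
|q|\le Ct|p|,\qquad |y|\le Ct^2|p|,\qquad b\ge(1-Ct^2)|p|.
$$

Let $Y=|y|\exp\int_0^t\ell$. Where $y\ne0$, the derivative $\dot Y$ is a positive multiple of $-y\cdot q$. At a critical point of $Y$ with $y\neq0$ we have $y\perp n$, so $|y\cdot k|\le|y||k\times n|$. By (4), (17) and (16),

$$
\frac1{|y|}\frac d{dt}(y\cdot q)\le-b\omega+|\nu||k\times n|+C|y|
\le-\frac{|\nu|}{\varrho|p|}\big(\psi(t)-\psi(0)\big)+Ct^2<0 .
$$

Such a point is a strict local minimum of $Y$. Since $Y(0)=Y(\tau)=0$, we conclude that $Y\equiv0$. ∎

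**Lemma 6.** *If $\lambda_0$ is a vertical point and $b<0$ for $t>0$, then $y\equiv0$ on $[0,\delta]$.*

*Proof.* Here $L=0$, so $p=(p\cdot k)k+O(|y|)$. With $h=\Pi k$,

$$
Dh=-(k\cdot e)\,\omega w+O(|h|),\qquad Dy=-V(p\cdot k)\,h+O(|y|).
$$

Let $\gamma=-(k\cdot e)\,\omega/(V\,p\cdot k)$. The derivative of $p\cdot k$ is $\nu(0)+O(t)$. Hence $\gamma$ is positive, decreasing and $O(1/t)$ for small $t>0$.

The function $\mathcal E=\frac12|h|^2+\gamma|y|$ tends to $0$ as $t\to0$, because $y=O(t^2)$. In its derivative the terms in $w\cdot h$ cancel, so $\dot{\mathcal E}\le\dot\gamma|y|+C\mathcal E\le C\mathcal E$. Thus $\mathcal E\equiv0$. ∎

By Lemmas 5 and 6, on each side of a vertical point $y$ vanishes identically or nowhere. If it vanishes identically, then $L=0$ and $p=be\ne0$ force $e=\pm k$. This is a vertical rolling arc with $w=0$.

Item 1 of Theorem 1 is now proved in all cases. Every point outside $\mathcal B$ is covered by Lemma 1, 2 or 4, which proves item 3.

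### B. Uniform Bound on Visits to the Branching Set

We work between two consecutive break times. By item 1, the set of times spent in $\mathcal B$ has finitely many components.

The points of $\mathcal B$ above $K$ with unit covector form a compact set. Covectors may be rescaled, and extremals have bounded speed near this set. It therefore suffices to find, for each of its points $\lambda_*$, a neighborhood in which the number of components is bounded. We can then cut time into a bounded number of short intervals.

If $p=0$ at $\lambda_*$, it is a vertical point. By Lemma 5 and (6), an extremal that stays near $\lambda_*$ remains in $\mathcal B$ between any two visits. There is at most one component.

Otherwise $b>0$ near $\lambda_*$. Let $I$ be the interval from the first visit to the last; its length is as small as we wish. We have $\kappa<0$ in the interior of $I$, because $\kappa$ is either negative or strictly decreasing near $\lambda_*$. So (10) holds on $I$.

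Let $\phi(z)$ be the analytic function obtained by setting $e=p/|p|$ in $\nu^2|\Pi k|^2-b^2\omega^2$. Then $\phi\le0$ on $\mathcal B$, and (4) gives

$$
\frac d{dt}(y\cdot q)\le-V|q|^2+C|y|\big(\phi_++|q|+|y|\big).
$$

Let $J_1,\dots,J_s$ be the gaps between successive visits. On each gap $y$ vanishes at both ends, but by (6) it does not vanish identically. The argument leading to (14) shows that $h_i=\sup_{J_i}\phi$ is positive and that

$$
\int_{J_i}(|y|+|q|)\le C|J_i|^2h_i. \tag{18}
$$

Let $\phi_j$ be the $j$-th Lie derivative of $\phi$ along $F$. The ring of analytic germs is Noetherian. Hence, for some $m\ge1$, we have $\phi_m=\sum_{j<m}a_j\phi_j$ near $\lambda_*$, with analytic coefficients $a_j$. Put $f_j(t)=\phi_j(z(t))$. By (10),

$$
|\dot f_j-f_{j+1}|\le\epsilon(t):=C(|y|+|q|),\qquad 0\le j<m.
$$

The error $\epsilon$ vanishes outside the gaps. Shrink the neighborhood so that $|I|\le\frac12$ and, by (18), $\int_{J_i}\epsilon\le h_i/2$. We claim that $s<m$.

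Suppose that $s\geq m$, and set $\eta_{2i-1}=\eta_{2i}=h_i$. For $1\le j\le m$, we construct times $t^j_1<\dots<t^j_{2s-j+1}$ at which $f_j$ has alternating signs, and such that

$$
t^j_l\in[t^1_l,t^1_{l+j-1}],\qquad |f_j(t^j_l)|\ge\eta_l+\dots+\eta_{l+j-1}. \tag{19}
$$

For $j=1$, split each $J_i$ at a maximum point of $f_0$. The increments of $f_0$ on the two parts are at least $h_i$ and at most $-h_i$, respectively. The integrals of $f_1$ are then at least $h_i/2$ and at most $-h_i/2$. Since $|I|\le\frac12$, the mean value theorem gives the required times.

Assume (19) for some $j<m$. The increments of $f_j$ between consecutive times $t_l^j$ and $t^j_{l+1}$ alternate in sign and have size at least $\eta_l+\dots+\eta_{l+j}$. The integral of $\epsilon$ over $[t_l^1,t^1_{l+j}]$ is at most half this sum. The mean value theorem gives times $t^{j+1}_l\in(t^j_l,t^j_{l+1})$ with the required properties.

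It follows that each of $f_0,\dots,f_{m-1}$ vanishes somewhere in $I$. Let $S=\max_{j<m}\sup_I|f_j|$. Then $|f_m|\le CS$, and $\int_I\epsilon\le C|I|^2S$ by (18). Integrating each $\dot f_j$ from a zero of $f_j$ gives $S\le C|I|S$.

The constants depend only on the neighborhood. For $|I|$ small we get $S=0$, contradicting $h_1>0$. So there are at most $m$ components, and Theorem 1 is proved. ∎

### C. Proof of Theorem 2

By the PMP and Assumption 1, the minimizer has an extremal lift. Theorem 1 then gives finitely many arcs.

On a rolling arc the control is not a Dirac mass. Hence every extremal lift is nonregular there and satisfies (6). To place the rolling arcs in $\mathcal B$, we only need the sign of $b$. This is Kelley's condition [17], [18]. We include a proof because the control lies on a face of the relaxed control set.

**Lemma 7.** *A relaxed minimizer with finitely many arcs that satisfies Assumption 1 has a lift, satisfying the transversality conditions, with $b\ge0$ on all its rolling arcs.*

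*Proof.* Bars now refer to the minimizer. Choose frames of $e^\perp$ near it, piecewise in time, so that the dynamics is linear in a measure on a fixed disc.

On rolling arcs, we realize a barycenter $w$ by the measure on the circle whose density is the Poisson kernel with pole $w$. This does not change the trajectory, and the measure depends continuously on $w$ in total variation.

Let $\chi$ be smooth and compactly supported in a rolling arc, and let $N$ be a unit normal to the plane of that arc. Set

$$
e_\epsilon=\cos\vartheta\;\bar e+\sin\vartheta\;N,\qquad \vartheta=2\sqrt\epsilon\,\chi(t)\cos(\epsilon^{-1/4}t).
$$

Solve $\dot r=Ve_\epsilon$ and $\dot E=P(t,\varrho,E,1)$ across the support of $\chi$, and define $w_\epsilon$ by the last equation of (1). Since $\vartheta\to0$ in $C^1$, we have $w_\epsilon\to\bar w$ uniformly. So $w_\epsilon$ is an admissible rolling control for small $\epsilon$.

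The deviation $\Delta$ of $(r,E)$ satisfies

$$
\dot\Delta=\mathcal A(t)\Delta+\big(\bar V(\vartheta N-\tfrac12\vartheta^2\bar e),\,0\big)+O(|\Delta|^2+|\Delta||\vartheta|+|\vartheta|^3),
$$

where $\mathcal A$ is the linearization in $(r,E)$. One integration by parts gives $\Delta=O(\epsilon^{3/4})$, so the remainder is $o(\epsilon)$. At the end of the support, repeated integration by parts shows that the term $\vartheta N$ contributes $o(\epsilon)$. It also shows that $\vartheta^2/2$ may be replaced by $\epsilon\chi^2$.

Resuming the original control, we thus displace the final state by $\epsilon\zeta_\chi+o(\epsilon)$. Along any extremal lift, $(p,\kappa)$ solves the adjoint equation of $\mathcal A$ on the arc. Hence the pairing of the final covector with $\zeta_\chi$ is

$$
-\int\chi^2\,\bar V\,b\,dt. \tag{20}
$$

Combine finitely many such variations, supported in disjoint intervals, into a control $\mu^\epsilon$. Then form $\mu^\epsilon+\sum_i\delta_i(\mu_i-\mu^\epsilon)$, with finitely many relaxed controls $\mu_i$ and small $\delta_i\ge0$. If $T$ is free and is not a break time, add a parameter that dilates time after the last break time.

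As $\epsilon\to0$, the controls $\mu^\epsilon$ converge in total variation, so their flows converge in $C^1$. The final state is therefore continuous in all the parameters and differentiable at zero, and the first-order contributions add.

The Lagrange multiplier rule holds for maps that are continuous near a minimizer and differentiable at it [21]. It gives a nonzero multiplier that satisfies the transversality conditions and pairs nonpositively with all the one-sided variations.

Now enlarge the family $\mu_i$ so as to exhaust the controls obtained by inserting a rational constant value on a rational interval. At the same time, let the supports of the functions $\chi$ shrink and become dense in the rolling arcs. A subsequence of the normalized multipliers converges. The limit satisfies the maximality condition, and its covector is nonzero by Assumption 1. Normalize each $\chi$ by $\int\chi^2=1$, so that the vectors $\zeta_\chi$ stay bounded. Then (20) gives $b\ge0$ on the rolling arcs. ∎

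By (6) and Lemma 7, all rolling phases lie in $\mathcal B$. Cut the at most $N_K$ visits at the break times, and consider one of the resulting intervals.

If $p$ vanishes somewhere on it, then $L=0$, the flight is vertical, and $w=0$ throughout. Otherwise $w$ is analytic on the whole interval, so either $|w|\equiv1$ or $|w|<1$ except at finitely many times. In each case the interval contributes at most one rolling phase. ∎

### D. Proof of Theorem 3

Let $\lambda_0$ lie above $(0,x_0)$, with $p=e_0$, $y=0$ and $\kappa=\kappa_0<0$. Take $|\kappa_0|$ so small that $|\nu||\Pi k|<b\omega$ at $\lambda_0$. Let $\dot p_0$ be the value of $\dot p$ given by (3) at $\lambda_0$. Set $c_0=-\kappa_0/2$ and $r_T=r_0+TV_0e_0$, and define $r_1$ by

$$
2(r_1-r_T)+2c_0\nabla\Phi(r_T)=e_0+T\dot p_0 .
$$

For small $T$, all trajectories stay near $x_0$, so a relaxed minimizer exists [19]. For any relaxed minimizer, $r(T)=r_T+O(T^2)$, and the transversality condition gives

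$$
p(T)=e_0+T\dot p_0+O(T^2),\qquad \kappa(T)=\kappa_0+O(T^3),\qquad y(T)=O(T^3).
$$

Thus $\lambda=\lambda_0+O(T)$ and $\dot p=\dot p_0+O(T)$ on $[0,T]$. It follows that $q(0)=O(T^2)$.

Where $y\ne0$, put $\theta=-w\cdot q$ and $Y=|y|\exp\int_0^t\ell$. By (4),

$$
\dot Y=V\theta\exp\int_0^t\ell,\qquad
\dot\theta=V\,\frac{|q|^2-\theta^2}{|y|}+b\omega-\nu\,w\cdot k+O(|y|)\ge c .
$$

Suppose that $y(t_*)\ne0$ for some $t_*\in[T/3,2T/3]$. If $y$ has an earlier zero, then $\theta(t_*)>0$, because $Y$ has grown from zero while $\theta$ was increasing. If it has none, then $\theta(t_*)\ge cT/3-CT^2>0$.

In either case $Y$ increases on $[t_*,T]$, with $\theta\ge c(t-t_*)$. Hence $Y(T)\ge cT^2$, which contradicts $y(T)=O(T^3)$.

So $y\equiv0$ on the middle third, and (6) gives $|w|<1$ with $\sigma=1$. No ordinary control produces this motion, since $P_\sigma<0$.

Ordinary trajectories are dense among relaxed ones [19], and the final state is free, so the two infima agree. An ordinary minimizer would thus be a relaxed minimizer, which is impossible. ∎

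### E. Proof of Theorem 4

At a nonregular point with $q=0$ and $H=0$, we have $Vb=-\kappa P(\varrho,E,1)$. The covector is nonzero and $P<0$, so $\kappa<0$ and $b<0$. Hence $\mathcal B\cap\{H=0\}=\emptyset$, and $p=y=0$ never occurs. Items 1 and 3 of Theorem 1 therefore apply without Assumption 2.

*Item 1.* A relaxed minimizer has a lift with $H=0$, and so it has finitely many arcs. The lift given by Lemma 7 also satisfies $H=0$. On a rolling arc it would have both $b\ge0$ and $b<0$, so there is no rolling arc.

In a compact set of states, $\dot E\le-c$ bounds the flight time. Compactness of relaxed trajectories [19] then gives the existence statement.

*Item 2.* Extremals are the solutions of an upper semicontinuous differential inclusion with compact convex values. Such an inclusion has local solutions. If its solutions are unique, they depend continuously on the initial point, on an open domain [20, §§7–8].

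The Hamiltonian is constant along extremals, and uniqueness on $\{H=0\}$ follows from item 3 of Theorem 1. We obtain a continuous flow $\varphi_t$ on the 10-dimensional manifold $\mathcal Z$ of pairs $(x,\xi)$. The last assertion is the PMP.

*Item 3.* We discard four null sets of missions.

First, suppose that an extremal has a nonregular point with $q=0$. That point is fixed by the reflection in a plane through the origin. By uniqueness, so is the whole extremal. Hence $\det(r_0,e_0,r_1)=0$, which defines a null set.

Second, suppose that an extremal has nonregular times, all with $q\ne0$. There are finitely many. The corresponding points lie in two submanifolds of $\mathcal Z$, given by $\kappa<0$ and by $\kappa=0$, of dimension at most 8.

For $\lambda$ in a small piece of either submanifold, the fixed point of (8) is a Lipschitz function of $\lambda$. For small $t,t'$ of the same sign, it follows that

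$$
\varphi_t\lambda-\varphi_{t'}\lambda'=\lambda-\lambda'+(t-t')\vec H_0+o(1)\big(|\lambda-\lambda'|+|t-t'|\big).
$$

Here $\vec H_0$ is a fixed one-sided velocity, and $o(1)$ tends to zero with the size of the piece and of the times. The $y$ component of $\vec H_0$ is nonzero, while that of $\lambda-\lambda'$ is zero. Thus $(\lambda,t)\mapsto\varphi_t\lambda$ is bi-Lipschitz on each side of $t=0$. At regular points the flow is locally Lipschitz.

Consider the extremals whose nonregular points lie in the same sequence of submanifolds as those of the given one, and whose nonregular points, nonregular times and final time are close to its own. In this family, each nonregular point and its time are Lipschitz functions of the preceding ones. So the mission is a Lipschitz function of at most 10 parameters: the first nonregular point, its time, and $T$. Countably many such families cover all cases, and they give a null set in dimension 11.

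Third, consider regular extremals. They form an open set on which $\mathcal S$ is locally Lipschitz. The sets $\{\kappa=0\}$ and $\Gamma=\{G=0\}$ are hypersurfaces in the regular part of $\mathcal Z$, because $\partial_pH\ne0$ and $\partial_\kappa G\ne0$. The extremals with an endpoint on one of them form a null set.

The map $(\lambda,t)\mapsto\varphi_{-t}\lambda$ from $\Gamma\times\mathbb R$ to $\mathcal Z$ is locally Lipschitz along regular extremals. If the flow is tangent to $\Gamma$ at $\lambda$, its Jacobian vanishes wherever it exists. By the area formula, the extremals tangent to $\Gamma$ also form a null set. Since $\mathcal S$ is locally Lipschitz between manifolds of equal dimension, it maps these null sets to a null set.

The remaining extremals have $\kappa(T)\ne0$ and cross $\Gamma$ transversally, finitely often, at interior times. Near them $\mathcal S$ is analytic, by the implicit function theorem. The fourth null set consists of its critical values, by Sard's theorem.

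*Item 4.* Let $\mathcal D$ be the set of triples $(x_0,\xi,T)$, with $T\ge0$, whose trajectory stays in the given compact set. The set $\mathcal D$ is compact, and so is $\mathcal S(\mathcal D)$.

Let $\mathfrak m\in\mathcal S(\mathcal D)$ satisfy item 3, with $r_1\ne r_0$. Its preimage in $\mathcal D$ is compact and discrete, hence finite. For $\mathfrak m'$ in a small neighborhood of $\mathfrak m$, every preimage in $\mathcal D$ is close to one of these points. Newton's method in local coordinates, started at that point, converges quadratically to it.

Countably many such neighborhoods cover almost all of $\mathcal S(\mathcal D)$. Finitely many of them cover it up to volume less than $\varepsilon$, and the corresponding preimages form the library. By item 2, every optimal trajectory in the compact set is represented in $\mathcal D$. ∎
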